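\documentclass[preprint,times,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\sf T}}
\newcommand{\cp}[1]{[\![#1]\!]}
\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\lbd}{\bm{\lambda}}
\newcommand{\tht}{\bm{\theta}}
\newcommand{\Tht}{\bm{\Theta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Am}[1]{\bA^{(#1)}}
\newcommand{\Cm}[1]{\bC^{(#1)}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Card}{Card}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
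\newtheorem{remark}[definition]{Remark}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\begin{document}

\begin{frontmatter}

\title{Coupled tensor models with simplex constraints: a direct proof of identifiability for the Cartesian coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the recovery of a low-rank probability mass function from its 3D marginals.
Flores, Usevich and Brie proved that the model is identifiable under a Cartesian coupling whenever an unconstrained order-3 model of reduced size is identifiable.
A direct proof of this theorem is given.
All simplex constraints are handled by one change of variables and Fubini's theorem, without any auxiliary lemma.
The explicit rank bound that accompanies the theorem, previously derived from complex algebraic geometry, is then proved by linear algebra and real calculus.
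For $M$ variables with $I$ values each, the argument gives $R\le\lfloor M/3\rfloor^2(I-1)^2/3$, which removes the negative linear term from the earlier bound.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The factors of a low-rank model can be interpreted only if the data determine them.
For the Canonical Polyadic Decomposition (CPD), this holds for almost all factors over a wide range of ranks.
Probabilistic models, however, come with sum-to-one constraints.
Their factors lie in a set of measure zero, on which a statement about almost all factors gives no immediate information.

This difficulty appears when a probability mass function (PMF) is estimated from its 3D marginals, either from all of them \cite{KSF} or from a selection, as in the Partial Coupled Tensor Factorization of 3D marginals (PCTF3D).
The main theorem of Flores, Usevich and Brie \cite[Theorem 8.6]{FUB} settles it for Cartesian couplings.
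Their proof places PCTF3D in the framework of polynomial additive models and carries identifiability through a sequence of intermediate models.

The purpose of this paper is to reach the same conclusion directly.
Section~\ref{sec:back} recalls the models and the known results.
Section~\ref{sec:main} states the main theorem and the rank bound, and the whole proof of the main theorem is in Section~\ref{sec:proof}.
Finally, Section~\ref{sec:cp} proves the uniqueness result needed for the rank bound, so that no identifiability theorem is imported anywhere in the paper.

\subsection*{Notations}
Vectors, matrices and tensors are written $\ba$, $\bA$ and $\ten{X}$, and $\ba_r$ is the $r$-th column of $\bA$.
The outer product is $\otimes$, the all-ones vector is $\mathbf{1}$, and $\cp{1,M}=\{1,\ldots,M\}$.
A \emph{slice} of an order-3 tensor is obtained by fixing its third index.
A \emph{null} set is a set of measure zero.
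On a polytope or a manifold, the measure is the volume of the corresponding dimension.

\section{Background: unconstrained and coupled CP models}\label{sec:back}

\subsection{Generic uniqueness of the CPD}

For $\lbd\in\R^R$ and real matrices $\bA,\bB,\bC$ with $R$ columns and $I_1,I_2,I_3$ rows, let
\begin{equation}\label{eq:cpd}
\cp{\lbd;\bA,\bB,\bC}=\sum_{r=1}^R\lambda_r\,\ba_r\otimes\bb_r\otimes\bc_r .
\end{equation}

\begin{definition}[Identifiability of the CP model]
The decomposition \eqref{eq:cpd} is \emph{unique} if every real $R$-term decomposition of the same tensor has the same terms, up to their order.
The real rank-$R$ CP model of size $I_1\times I_2\times I_3$ is \emph{identifiable} if uniqueness fails only on a null set of parameters $(\lbd,\bA,\bB,\bC)$.
\end{definition}

When no term vanishes, hence almost everywhere, this is the usual uniqueness up to permutation and rescaling.

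\subsection{Coupled model under simplex constraints}

A rank-$R$ PMF of $M$ variables with $I$ values each has parameters $\tht=(\lbd,\Am1,\ldots,\Am M)$, where $\Am m\in\R^{I\times R}$.
They range over the polytope $\Tht$ defined by
\[
\lbd\ge0,\qquad \mathbf{1}^\T\lbd=1,\qquad \Am m\ge0,\qquad \mathbf{1}^\T\Am m=\mathbf{1}^\T .
\]
A \emph{coupling} $\calT$ is a set of triplets of variables.
The observed marginals are
\[
\ten{H}^{(jk\ell)}=\cp{\lbd;\Am j,\Am k,\Am\ell},\qquad \{j,k,\ell\}\in\calT .
\]

\begin{definition}[Identifiability of the PCTF3D model]
A point $\tht\in\Tht$ is \emph{identified} if every $\tht'\in\Tht$ with the same observed marginals equals $\tht$ up to a permutation of the $R$ components.
The PCTF3D model is \emph{identifiable} if almost every $\tht\in\Tht$ is identified.
\end{definition}

\begin{definition}[Cartesian coupling]
Let $\calM_1,\calM_2,\calM_3$ be a partition of $\cp{1,M}$ into nonempty sets, and let $M_s=\Card(\calM_s)$.
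The \emph{Cartesian coupling} $\calT=\calM_1\times\calM_2\times\calM_3$ consists of the triplets with one variable in each set.
\end{definition}

\subsection{Known identifiability results}

Grouping the variables of a latent class model into three sets is the approach of Allman, Matias and Rhodes \cite{AMR}.
Kargas, Sidiropoulos and Fu \cite{KSF} used such a grouping for 3D marginals, which they stacked into a tensor of size $IM_1\times IM_2\times IM_3$.
It was observed in \cite{FUB} that the factors of this tensor are not generic, and that the relevant sizes are
\begin{equation}\label{eq:sizes}
I_s=(I-1)M_s+1,\qquad s=1,2,3 .
\end{equation}
This led to Theorem~\ref{thm:main} below.
For the most even partition, it also led to the sufficient condition \cite[Theorem 8.7]{FUB}
\begin{equation}\label{eq:old}
R\le \frac{q^2}{3}-q,\qquad q=\lfloor M/3\rfloor(I-1).
\end{equation}
Condition \eqref{eq:old} is deduced from \cite[Corollary 6.2]{BCO}, which extends a result of Strassen \cite{Str}.
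That corollary concerns complex tensors and rests on a tangency criterion \cite{CO} and a generalized trisecant lemma \cite{CC}.
A further result \cite{QCL} transfers it to real tensors.

\section{Identifiability of the Cartesian coupling}\label{sec:main}

\subsection{The main result}

\begin{theorem}[{\cite[Theorem 8.6]{FUB}}]\label{thm:main}
Let $I_1,I_2,I_3$ be given by \eqref{eq:sizes}.
If the real rank-$R$ CP model of size $I_1\times I_2\times I_3$ is identifiable, then so is the rank-$R$ PCTF3D model with coupling $\calM_1\times\calM_2\times\calM_3$.
\end{theorem}

Its numerical consequence is stated first, and its proof follows in Section~\ref{sec:proof}.

\subsection{Rank bound for a partition of variables}

\begin{theorem}\label{thm:bound}
The PCTF3D model with a Cartesian coupling is identifiable if
\[
R\le\frac{q^2}{3},\qquad q=(I-1)\min(M_1,M_2,M_3).
\]
\end{theorem}

\begin{proof}
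The three sizes \eqref{eq:sizes} exceed $q$, so Proposition~\ref{prop:cp} provides the hypothesis of Theorem~\ref{thm:main}.
\end{proof}

The most even partition has $q=\lfloor M/3\rfloor(I-1)$, so Theorem~\ref{thm:bound} contains \eqref{eq:old}.
For $M=9$ and $I=4$, the guaranteed rank goes from $18$ to $27$.
Observing more marginals preserves identifiability, hence the bound also applies to the full coupling.

\subsection{Proof of the main result}\label{sec:proof}

The idea is that the sum-to-one constraints only fix scales, and that these scales have no effect on uniqueness.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\tht\in\Tht$, let $\Cm s\in\R^{I_s\times R}$ consist of a row of ones, followed by the first $I-1$ rows of each $\Am m$, $m\in\calM_s$.
As in \cite{FUB}, consider
\begin{equation}\label{eq:Z}
\ten{Z}(\tht)=\cp{\lbd;\Cm1,\Cm2,\Cm3}.
\end{equation}
Let $\Tht^\circ$ be the set of points of $\Tht$ with positive entries, whose complement in $\Tht$ is null.
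Let $\mathcal{N}$ be the set of $\tht\in\Tht^\circ$ for which the decomposition \eqref{eq:Z} is not unique.

\emph{Every $\tht\in\Tht^\circ\setminus\mathcal{N}$ is identified.}
Each row of $\Cm s$ is a row, or the sum of all rows, of some $\Am m$ with $m\in\calM_s$.
Each entry of $\ten{Z}$ is therefore a fixed sum of entries of an observed marginal.
So if $\tht'\in\Tht$ has the same marginals as $\tht$, then $\ten{Z}(\tht')=\ten{Z}(\tht)$, and the two decompositions have the same terms up to order.
The $r$-th term has $\lambda_r$ as its $(1,1,1)$ entry, and the three fibers through this entry are $\lambda_r\bc^{(s)}_r$, $s=1,2,3$.
As $\lambda_r>0$, the term determines $\lambda_r$, the vectors $\bc_r^{(s)}$ and, by the sum-to-one constraints, all $\ba_r^{(m)}$.
Hence $\tht'$ is a permutation of $\tht$.

\emph{The set $\mathcal{N}$ is null.}
For $t>0$ and positive diagonal $R\times R$ matrices $\bD_1,\bD_2,\bD_3$, put
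\[
\Phi(\tht,t,\bD_1,\bD_2,\bD_3)=\bigl(t(\bD_1\bD_2\bD_3)^{-1}\lbd,\ \Cm1\bD_1,\ \Cm2\bD_2,\ \Cm3\bD_3\bigr).
\]
This is a diffeomorphism from $\Tht^\circ\times(0,\infty)^{3R+1}$ onto an open set of unconstrained CP parameters.
Indeed, to invert it, read $\bD_s$ from the first row of the $s$-th factor, obtain $t$ as the sum of the entries of $t\lbd$, and divide.
The terms of the decomposition $\Phi(\tht,t,\bD_1,\bD_2,\bD_3)$ are those of \eqref{eq:Z}, all multiplied by $t$.
Thus $\Phi$ maps $\mathcal{N}\times(0,\infty)^{3R+1}$ into the set of non-unique decompositions, which is null by hypothesis.
This product is then null, and so is $\mathcal{N}$ by Fubini's theorem.
\end{proof}

\begin{remark}[Comparison with the original proof]
Only the tensor \eqref{eq:Z} is retained from \cite{FUB}.
There, it is linked to the marginals through the stacked tensor and three block matrices, in order to obtain equivalent models.
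Here it suffices that its entries can be read from the marginals.
Moreover, the single map $\Phi$ replaces the relaxation of the weights (Proposition 5.3 of \cite{FUB}), the reparameterizations (Remarks 4.19 and 5.4), the passage to normalized factors (Lemma 4.10) and the restriction to a submodel (Lemma 4.17).
Polynomial additive models are not needed.
Neither is the semialgebraic fact, used in the proof of Lemma 4.10, that a non-identifiable model is non-unique on a whole ball.
\end{remark}

\section{Generic uniqueness of the reduced tensor}\label{sec:cp}

This section is used only for Theorem~\ref{thm:bound}.

\begin{proposition}\label{prop:cp}
Let $q$ be a positive integer.
If $I_1,I_2,I_3>q$ and $1\le R\le q^2/3$, then the real rank-$R$ CP model of size $I_1\times I_2\times I_3$ is identifiable.
\end{proposition}

The plan is to show that the first slices leave countably many candidates, and that one more slice selects the true one.
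Splitting the Jacobian along slices and reserving a slice for uniqueness are ideas that go back to Strassen \cite{Str}, and were developed in \cite{AOP,BCO}.
They are carried out here with an explicit certificate and without contact loci.

The hypothesis forces $q\ge2$.
Set $p=\lfloor q/2\rfloor$ and $g=2\lfloor q/3\rfloor+2$.
Then
\begin{equation}\label{eq:num}
g\le q+1,\qquad R\le pg,\qquad R\le (q+1)^2-gq .
\end{equation}
The first and third inequalities follow from $g\le 2q/3+2$ (for the first, note that $g=2$ when $q=2$).
The second holds because $pg$ is an integer and $pg\ge(q-1)(q+1)/3\ge R-1/3$.

Weights and norms will be absorbed in the third factor.
Accordingly, let $\Omega_n$ be the set of triples $(\bA,\bB,\bC)$ where $\bA\in\R^{I_1\times R}$ and $\bB\in\R^{I_2\times R}$ have unit columns and $\bC\in\R^{n\times R}$.
It is a connected analytic manifold, so a polynomial that is nonzero at one of its points is nonzero almost everywhere on it.
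The first $2p$ slices are described by the map
\[
f:\Omega_{2p}\to\R^{I_1\times I_2\times 2p},\qquad f(\bA,\bB,\bC)=\sum_{r=1}^R\ba_r\otimes\bb_r\otimes\bc_r .
\]

\subsection{A certificate for the Jacobian}

\begin{lemma}\label{lem:jac}
The differential of $f$ is injective almost everywhere.
\end{lemma}

\begin{proof}
Tangent vectors are families $(\dot\ba_r,\dot\bb_r,\dot\bc_r)_r$ with $\dot\ba_r\perp\ba_r$ and $\dot\bb_r\perp\bb_r$.
With these equations included, the kernel is given by a linear system with polynomial coefficients.
By considering its maximal minors, it suffices to find one point where the kernel is zero.

By \eqref{eq:num}, $\cp{1,R}$ splits into groups $G_1,\ldots,G_p$ of at most $g$ elements.
Choose pairwise linearly independent vectors $\bv_r\in\R^2$.
For $r\in G_u$, let $\bc_r$ equal $\bv_r$ in coordinates $2u-1,2u$ and zero elsewhere.
On slices $2u-1$ and $2u$, the kernel equation reads
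\begin{equation}\label{eq:block}
\sum_{r\in G_u}(\dot\ba_r\otimes\bb_r+\ba_r\otimes\dot\bb_r)\otimes\bv_r+\sum_{r=1}^R\ba_r\otimes\bb_r\otimes\bw_r=0,
\end{equation}
where $\bw_r\in\R^2$ holds the two corresponding coordinates of $\dot\bc_r$.
Each unknown belongs to exactly one of these $p$ systems.
If a system has only the zero solution for one pair $(\bA,\bB)$, the same is true for almost every pair.
We may therefore choose $(\bA,\bB)$ separately for each $u$.

Place the following disjoint tiles on the grid $\cp{1,I_1}\times\cp{1,I_2}$, recalling that $g$ is even:
\begin{itemize}
\item the single cells $(r,r)$ for $r\le g$, numbered $1,\ldots,g$;
\item the single cells $(i,j)$ for $i,j>g$;
\item the dominoes $\{i,i+1\}\times\{j\}$ for odd $i<g$ and $j>g$;
\item the dominoes $\{i\}\times\{j,j+1\}$ for $i>g$ and odd $j<g$.
\end{itemize}
There are at least $g+(q+1-g)^2+g(q+1-g)=(q+1)^2-gq\ge R$ tiles.
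Adding unknowns to \eqref{eq:block} only strengthens the claim.
So we may assume that $R$ is the number of tiles and, after renumbering, that $G_u=\cp{1,g}$.
Let $\ba_r$ and $\bb_r$ be the normalized indicator vectors of the rows and of the columns of tile $r$.

Write $\alpha_{ij}=(\dot\ba_j)_i$ for $j\le g$ and $\beta_{ij}=(\dot\bb_i)_j$ for $i\le g$.
Orthogonality gives $\alpha_{ii}=\beta_{ii}=0$.
Equation \eqref{eq:block} now consists of one equation in $\R^2$ per cell:
\[
\begin{array}{ll}
\alpha_{ij}\bv_j+\beta_{ij}\bv_i=0 & \text{on a cell with $i,j\le g$ and $i\ne j$},\\[2pt]
\bw_r=0 & \text{if tile $r$ is a single cell},\\[2pt]
\beta_{ij}\bv_i=-\bw_r/\sqrt2=\beta_{i+1,j}\bv_{i+1} & \text{if tile $r$ is $\{i,i+1\}\times\{j\}$},\\[2pt]
\alpha_{ij}\bv_j=-\bw_r/\sqrt2=\alpha_{i,j+1}\bv_{j+1}\quad & \text{if tile $r$ is $\{i\}\times\{j,j+1\}$}.
\end{array}
\]
Since the $\bv_r$ are pairwise independent, all unknowns vanish.
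\end{proof}

\subsection{From the Jacobian to identifiability}

Two known facts complete the argument, and both are proved in \ref{sec:tech}.
The first is a form of the Jacobian criterion for recoverability \cite{BGMV}.
The second is the trisecant lemma \cite{CC} for rank-one matrices; related dimension counts appear in \cite{DDL}.

\begin{lemma}\label{lem:count}
For almost every $\omega\in\Omega_{2p}$, the set $f^{-1}(f(\omega))$ is at most countable.
\end{lemma}

\begin{lemma}\label{lem:tri}
For almost every $(\bA,\bB)$, every combination $\sum_r t_r\,\ba_r\otimes\bb_r$ with two or more nonzero coefficients has rank at least two.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cp}]
Every $R$-term decomposition is represented in $\Omega_{I_3}$, a zero term having $\bc_r=0$.
By polar coordinates, it suffices to show that the non-unique decompositions form a null subset of $\Omega_{I_3}$.
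This subset is measurable.
Indeed, it is the projection of the set of pairs of decompositions with equal sums and different terms, which is a difference of closed sets and hence $\sigma$-compact.

Fix $\bA$, $\bB$ and the first $2p$ rows of $\bC$ so that the conclusions of Lemmas~\ref{lem:count} and~\ref{lem:tri} hold.
The last row of $\bC$ remains free, because $2p<I_3$.
By Fubini's theorem, it suffices to prove uniqueness for almost every choice of the free rows.

By Lemma~\ref{lem:tri}, the matrices $\ba_r\otimes\bb_r$ are a basis of their span $E$.
Let $(\bA',\bB',\bC')$ be any decomposition of the same tensor, and let $E'$ be the span of the $\ba'_r\otimes\bb'_r$.
By Lemma~\ref{lem:count}, $E'$ belongs to a countable list that does not depend on the free rows.
Every member of this list other than $E$ has dimension at most $R$, so it meets $E$ in a proper subspace of $E$.
For almost every last row of $\bC$, the last slice $\sum_r c_{I_3,r}\,\ba_r\otimes\bb_r$ avoids all these proper subspaces.
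As this slice lies in $E\cap E'$, it follows that $E'=E$.

The $\ba'_r\otimes\bb'_r$ are then a basis of $E$ made of rank-one matrices.
By Lemma~\ref{lem:tri}, they are multiples of the $\ba_r\otimes\bb_r$, up to order.
Comparing coefficients in each slice shows that the two decompositions have the same terms.
\end{proof}

\begin{remark}
The interest of Proposition~\ref{prop:cp} lies in its elementary proof, and its range is not the largest known.
For complex $n\times n\times n$ tensors with $n\ge4$, the deeper results of \cite{Lic} and \cite[Theorem 1.5]{MM} together reach $R=\lfloor n^3/(3n-2)\rfloor-1$.
The leading term $n^2/3$ is the same.
\end{remark}

\section{Conclusion}

In this article, the identifiability theorem for the Cartesian coupling was obtained from two observations.
The marginals determine the reduced tensor, and restoring the scales turns the constrained parameters into an open set of unconstrained ones.

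Concerning the rank bound, a tiling by cells and dominoes certifies the rank of the Jacobian, and one further slice gives uniqueness.
The resulting proof stays over the real numbers and covers all ranks up to $\lfloor M/3\rfloor^2(I-1)^2/3$.

\appendix
\section{Technical proofs}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $d=\dim\Omega_{2p}$, and let $\Sigma$ be the set where the differential of $f$ is not injective.
It is null by Lemma~\ref{lem:jac}.
Since $f$ is locally Lipschitz, $f(\Sigma)$ has $d$-dimensional Hausdorff measure zero.
The complement of $\Sigma$ is covered by countably many open sets on which $f$ is injective with a Lipschitz inverse.
Hence $f^{-1}(f(\Sigma))$ is null.
For $\omega$ outside this set, $f^{-1}(f(\omega))$ avoids $\Sigma$ and has at most one point in each of the open sets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
The property is unchanged by rescaling columns, so the unit norm constraint can be dropped.
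There are finitely many possible supports for $\bt=(t_r)_r$.
Fix one, of size $m\ge2$, and discard the other columns.
The exceptional pairs $(\bA,\bB)$ form a $\sigma$-compact set, so Fubini's theorem allows us to fix $\bA$ of full rank $\rho=\min(m,I_1)$.

Suppose that $\bA\diag(\bt)\bB^\T$ has rank at most one, and rescale so that $t_1=1$.
This matrix equals $\mathbf{x}\mathbf{y}^\T$, with $\mathbf{x}$ a unit vector in the column space of $\bA$ and $\mathbf{y}\in\R^{I_2}$.
With $\bA^{+}$ the pseudo-inverse of $\bA$, we get
\[
\bB^\T=\diag(\bt)^{-1}\bigl(\bA^{+}\mathbf{x}\mathbf{y}^\T+\mathbf{W}\bigr),\qquad \bA\mathbf{W}=0 .
\]
Thus $\bB$ is a smooth function of $(\bt,\mathbf{x},\mathbf{y},\mathbf{W})$, which ranges over a manifold of dimension
\[
(m-1)+(\rho-1)+I_2+(m-\rho)I_2=mI_2+(m-1)-(\rho-1)(I_2-1).
\]
Since $q\ge2$ and $1\le m-1<q^2$, we have $(\rho-1)(I_2-1)\ge q\min(m-1,q)>m-1$.
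The dimension is therefore less than $mI_2$, and the exceptional matrices $\bB$ form a null subset of $\R^{I_2\times m}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{KSF} N.~Kargas, N.~D. Sidiropoulos, X.~Fu, Tensors, learning, and ``Kolmogorov extension'' for finite-alphabet random vectors, IEEE Trans. Signal Process. 66 (2018) 4854--4868.

\bibitem{FUB} P.~Flores, K.~Usevich, D.~Brie, Coupled tensor models for probability mass function estimation: Part II, Uniqueness of the model, arXiv:2509.04931 (2025).

\bibitem{AMR} E.~S. Allman, C.~Matias, J.~A. Rhodes, Identifiability of parameters in latent structure models with many observed variables, Ann. Statist. 37 (2009) 3099--3132.

\bibitem{BCO} C.~Bocci, L.~Chiantini, G.~Ottaviani, Refined methods for the identifiability of tensors, Ann. Mat. Pura Appl. 193 (2014) 1691--1702.

\bibitem{Str} V.~Strassen, Rank and optimal computation of generic tensors, Linear Algebra Appl. 52--53 (1983) 645--685.

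\bibitem{CO} L.~Chiantini, G.~Ottaviani, On generic identifiability of 3-tensors of small rank, SIAM J. Matrix Anal. Appl. 33 (2012) 1018--1037.

\bibitem{CC} L.~Chiantini, C.~Ciliberto, On the concept of $k$-secant order of a variety, J. London Math. Soc. 73 (2006) 436--454.

\bibitem{QCL} Y.~Qi, P.~Comon, L.-H. Lim, Semialgebraic geometry of nonnegative tensor rank, SIAM J. Matrix Anal. Appl. 37 (2016) 1556--1580.

\bibitem{AOP} H.~Abo, G.~Ottaviani, C.~Peterson, Induction for secant varieties of Segre varieties, Trans. Amer. Math. Soc. 361 (2009) 767--792.

\bibitem{BGMV} P.~Breiding, F.~Gesmundo, M.~Micha{\l}ek, N.~Vannieuwenhoven, Algebraic compressed sensing, Appl. Comput. Harmon. Anal. 65 (2023) 374--406.

\bibitem{DDL} I.~Domanov, L.~De~Lathauwer, Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL, SIAM J. Matrix Anal. Appl. 36 (2015) 1567--1589.

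\bibitem{Lic} T.~Lickteig, Typical tensorial rank, Linear Algebra Appl. 69 (1985) 95--120.

\bibitem{MM} A.~Massarenti, M.~Mella, Bronowski's conjecture and the identifiability of projective varieties, arXiv:2210.13524 (2022).

\end{thebibliography}

\end{document}
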